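# Stratified Tensor Belief Propagation and the Cost of a Soft Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The junction tree algorithm pays a factor $q$ for every $q$-state variable in a cluster, however weak its interactions are. We show that randomised approximate inference can pay less. The potentials are given as sums of non-negative rank-1 tensors, from which each variable receives a *softness* $\rho\in[0,1]$. If every variable occurs in at most two potentials, a stratified form of tensor belief propagation estimates the partition function and marginals to any relative error, paying only $q/(1+(q-1)\rho)$ per cluster variable. This base is optimal under the randomised Strong Exponential Time Hypothesis (SETH). For general models the same upper bound holds with $\rho^2$ in place of $\rho$. For Ising models with couplings $\pm\beta$, arbitrary fields and a given ordering of cutwidth $k$, the exponential cost is $(1+\tanh\beta)^k$ rather than $2^k$. On graphs of unrestricted degree this base is again optimal under randomised SETH.

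## 1. Introduction

The standard measure of the difficulty of a graphical model is the size of its junction tree. Clusters of $k$ variables with $q$ states each cost $q^k$ (Lauritzen & Spiegelhalter, 1988). This measure ignores the numerical values of the potentials. For exact inference it has to: under SETH, the Ising partition function cannot be computed in time $(2-\eta)^k\,\mathrm{poly}(n)$ at cutwidth $k$, even for weak couplings (Mannens & Nederlof, 2023).

Wrigley, Lee & Ye (2017) introduced *tensor belief propagation* (TBP) to avoid this cost. TBP stores messages as mixtures of rank-1 tensors and multiplies them by sampling pairs of terms. Their sample bound is proportional to a ratio $M/B$ between the largest term and the smallest entry met during the run, which can be far larger than $q^k$. They asked when such bounds are small, how the initial decompositions should be chosen, and what should replace induced width when the junction tree is built.

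We give worst-case answers in terms of one function, the *effective number of states* of a variable of softness $\rho$:

$$D(\rho)=\frac{q}{1+(q-1)\rho}.$$

It equals $q$ for a hard interaction ($\rho=0$) and $1$ for no interaction ($\rho=1$). For an Ising coupling $\beta$ it equals $1+\tanh\beta$. Suppose that a junction tree with clusters of at most $k$ variables is given, and that all variables have softness at least $\rho$. Omitting polynomial factors, we prove the following.

- Inference to any relative error takes time $D(\rho^2)^k$. It takes time $D(\rho)^k$ if each variable occurs in at most two potentials, as in a non-negative tensor network (Theorem 1, Corollary 1).
- Consequently, models with bounded degree, bounded arity and positive tables with bounded ratios can be solved in time $(q-\delta)^k$, with $\delta>0$ depending on those bounds (Corollary 2). No high-temperature or sign condition is needed.
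- Under randomised SETH, the base $D(\rho)$ for tensor networks cannot be lowered, for any $q$ and any rational $\rho\in(0,1)$. Neither can the base $1+\tanh\beta$ per cut edge for Ising models with mixed signs, fields and unrestricted degree (Corollary 3, Theorem 2).

The square in $D(\rho^2)$ is paid only where a variable branches in three directions of the tree. We do not know whether it is necessary.

## 2. Related Work

Sampled messages were used before TBP by Koller et al. (1999) and Ihler & McAllester (2009). Abstraction sampling (Broka et al., 2018) stratifies partial assignments, for example by a subset of the context variables, and our algorithm uses this idea. We show that a random subset, drawn at rates fixed by the potentials, attains the optimal base. Viewing a kernel as the collision probability of a random hash is the idea behind the estimators of Charikar & Siminelakis (2017). Stratification alone does not multiply two large messages at a branch of the tree, and most of our analysis concerns that step.

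The closest upper bound we know that combines width with coupling strength is due to Berger et al. (2005); see Mossel & Sly (2013) for arbitrary fields. On graphs of cutwidth $k$ and degree $\Delta$, Gibbs sampling has relaxation time at most $\mathrm{poly}(n)\,e^{4\beta(k+\Delta)}$. The base $e^{4\beta}$ exceeds 2 once $\beta>0.174$. Our base $1+\tanh\beta$ is below both $e^{\beta}$ and 2 for every $\beta>0$. Polynomial-time algorithms are known under sign or spectral conditions (Jerrum & Sinclair, 1993; Koehler et al., 2022), which we do not assume.

Chandrasekaran et al. (2008) gave conditional evidence that, for arbitrary potentials, no graph property other than treewidth makes inference tractable. Optimal bases under SETH (Impagliazzo & Paturi, 2001) were established for several exact problems by Lokshtanov et al. (2018). Our reduction borrows their device of repeatedly checking a formula along parallel wires. Our wires are noisy, so we protect them with expurgated random codes (Gallager, 1965). The function $D$ is itself classical: $\log D(\rho)$ is a cutoff rate in coding theory, and $D(\rho)$ is the magnitude of $q$ equidistant points (Leinster, 2013).

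## 3. Preliminaries

Fix $q\ge2$. A model has $n$ variables with states in $[q]$, potentials $\phi_1,\dots,\phi_m$, and partition function

$$Z=\sum_{s\in[q]^n}\prod_{c=1}^m\phi_c(s).$$

As in TBP, each potential is given as a sum of at most $r$ non-negative, non-zero rank-1 tensors. Every variable occurs in some potential. We regard all tensors as functions on $[q]^n$, and write $\langle f,g\rangle=\sum_s f(s)g(s)$. Running times count arithmetic operations. Apart from computing local coefficients, the algorithm never subtracts, so floating-point numbers with polynomially many bits suffice.

We use junction trees in their binary form, the *dtree* (Darwiche, 2001). This is a rooted binary tree whose leaves are the potentials. Each node $t$ divides the potentials into three *parts*: those below its first child, those below its second child, and the rest. At a leaf, the parts are its own potential, the empty set, and the rest.

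Along with $D=D(\rho)$ we use $\tau=\tau(\rho)=(1-\rho)/(1+(q-1)\rho)$. The function $D$ is decreasing, and

$$1-\tau=\rho D,\qquad q\tau=(1-\rho)D,\qquad 1+(q-1)\tau=D. \tag{1}$$

*Randomised SETH* states that for every $\eta>0$ there is a $d$ such that no bounded-error algorithm decides $d$-SAT on $N$ variables in time $O(2^{(1-\eta)N})$.

## 4. Stratified Tensor Belief Propagation

Algorithm 1 differs from TBP in its choice of rank-1 tensors and in how it samples them.

**Algorithm 1** Stratified Tensor Belief Propagation

**input** Potentials, a dtree, a sample size $K$.
**output** An estimate $\hat Z$.

1. At each leaf, replace the potential by a sampled mixture of atoms (Section 4.2).
2. At each internal node, children first, approximate the product of the two incoming mixtures by an average of $K$ weighted atoms (Section 4.3).
3. Return the total weight of the mixture at the root.

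### 4.1. Soft Rank-1 Tensors

For $a\in[q]$ and $\rho\in[0,1]$, let $e_a^\rho$ be the vector equal to $1$ at $a$ and $\rho$ elsewhere. A vector is *$\rho$-soft* if it is a non-negative combination of $e_1^\rho,\dots,e_q^\rho$. For $\rho<1$, the coefficients in $u=\sum_oM(o)e_o^\rho$ are

$$M(o)=\frac{u(o)-\rho\bar M}{1-\rho},\qquad \bar M=\sum_oM(o)=\frac{\sum_su(s)}{1+(q-1)\rho}. \tag{2}$$

Every non-negative vector is $0$-soft. For $q=2$, it is $\rho$-soft exactly when $\min u\ge\rho\max u$.

*Softness is multiplicative.* Let $\rho=\rho_1\rho_2<1$. The entrywise product $e_x^{\rho_1}e_y^{\rho_2}$ has all entries at least $\rho$, and

$$\bar M=1-\frac{(1-\rho_1)(1-\rho_2)}{1+(q-1)\rho}\,\mathbf 1[x\ne y]\le1. \tag{3}$$

By (2) it is $\rho$-soft. The case $\rho=1$ is trivial.

Choose numbers $\rho_{c,v}$ such that the vector on variable $v$ in every term of $\phi_c$ is $\rho_{c,v}$-soft, with $\rho_{c,v}=1$ if $v$ does not occur in $\phi_c$. For each $v$, select one potential containing it as its *owner*, and set $\rho_{c,v}=0$ there. The *softness of $v$* is

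$$\rho_v=\prod_{c\ \text{not the owner of}\ v}\rho_{c,v}.$$

In particular, the owner may impose hard constraints on $v$ at no cost.

At a node $t$, let $\rho_{t,v}\ge\rho_v$ be the product of $\rho_{c,v}$ over the two parts that do not contain the owner. Define

$$D_{t,v}=\begin{cases}D(\rho_{t,v}^2)&\text{if $v$ occurs in all three parts,}\\ D(\rho_{t,v})&\text{otherwise,}\end{cases}\qquad\quad W=\max_t\prod_vD_{t,v}.$$

A variable that occurs in only one part has $D_{t,v}=1$.

An *atom* of a set of potentials is a tensor $e_x=\bigotimes_v e_{x_v}^{\sigma_v}$, where $x\in[q]^n$ and $\sigma_v$ is the product of $\rho_{c,v}$ over that set. The message of a node is a non-negative combination of atoms of the potentials below it.

### 4.2. Initialisation and Marginalisation

At a leaf $t$, take each rank-1 term of the potential $\phi_c$ and expand its vector on $v$ as $\sum_oM_v(o)e_o^{\rho_{c,v}}$. With $\tau=\tau(\rho_{t,v})$, draw the labels $o_v$ independently from

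$$\pi_v(o)=\frac{\tau}{q}+(1-\tau)\frac{M_v(o)}{\bar M_v}.$$

Give the atom $e_o$ the weight $\prod_vM_v(o_v)/\pi_v(o_v)$. Replace the term by the average of $K$ such samples.

Marginalisation needs no separate step. Once the owner of $v$ lies below a node, every atom is an indicator in $v$, and summing over $v$ gives 1. At the root this holds for all variables, so the sum of the root message is its total weight.

### 4.3. Multiplication

Let $f_1=\sum_xw_1(x)e_x$ and $f_2=\sum_yw_2(y)e_y$ be the incoming messages. For a variable $v$, let $\rho_1,\rho_2,\rho_3$ be the products of $\rho_{c,v}$ over the three parts. Expand

$$e_x^{\rho_1}e_y^{\rho_2}=\sum_oM_v(x,y,o)\,e_o^{\rho_1\rho_2},\qquad \bar M_v(x,y)=\sum_oM_v(x,y,o).$$

When $\rho_1=\rho_2=1$, take $M_v=\mathbf 1[o=x]$.

Each variable independently receives one of three random *modes*. The last two come with non-negative $q\times q$ matrices $A_v,B_v$. The mode determines a proposal factor $G_v$:

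| Mode | $G_v(x,y,o)$ |
|---|---|
| free | $1$ |
| linked | $\sum_sA_v(x,s)B_v(y,s)$ |
| stratified | $A_v(x,o)B_v(y,o)$ |

The probabilities and matrices are specified in the proof of Proposition 2. They always satisfy $G_v>0$ where $M_v>0$.

Let $S$ be the set of variables that are not free, and $U\subseteq S$ the stratified ones. For $s\in[q]^S$, tabulate

$$F_1(s)=\sum_xw_1(x)\prod_{v\in S}A_v(x_v,s_v),\qquad F_2(s)=\sum_yw_2(y)\prod_{v\in S}B_v(y_v,s_v),$$

and then

$$H(o_U)=\sum_{s:\,s_U=o_U}F_1(s)F_2(s)=\sum_{x,y}w_1(x)w_2(y)\prod_vG_v(x_v,y_v,o_v). \tag{4}$$

One sample is drawn as follows.

1. Draw $o_U$ uniformly from $[q]^U$.
2. Draw $(x,y)$ with probability $w_1(x)w_2(y)\prod_vG_v/H(o_U)$.
3. For $v\notin U$, draw $o_v$ with probability $M_v/\bar M_v$.

If a denominator vanishes, the sample is zero. Otherwise, writing $\pi(x,y,o)$ for the probability of the outcome, the sample is

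$$\xi=\frac{w_1(x)w_2(y)\prod_vM_v(x_v,y_v,o_v)}{\pi(x,y,o)}\;e_o .$$

For every choice of modes, $\mathbb E\,\xi=f_1f_2$. The outgoing message is the average of $K$ samples, which share the modes and are otherwise independent.

To compute $F_1$, add the weights into buckets indexed by $x_S$ and apply the matrices $A_v$ one coordinate at a time (Yates, 1937). Do the same for $F_2$. This takes $O(nq^{|S|+1})$ operations after reading the messages.

For step 2, use prefix sums to draw $s$ proportionally to $F_1F_2$ subject to $s_U=o_U$. Then draw $x_S$ by sampling backwards through the intermediate tables, and draw $x$ from its bucket. Draw $y$ in the same way. Each sample takes polynomial time, and the pairs $(x,y)$ are never enumerated.

### 4.4. Theoretical Analysis

**Theorem 1.** For any model and dtree as above and any $\epsilon\in(0,1)$, let $K=\lceil64m^2W/\epsilon^2\rceil$. Then $\hat Z$ is unbiased, and with probability at least $3/4$,

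$$(1-\epsilon)Z\le\hat Z\le(1+\epsilon)Z.$$

The expected running time is $W\cdot\mathrm{poly}(n,m,r,1/\epsilon)$.

*Proof.* Processing a node replaces a function $h$, either a potential or a product $f_1f_2$, by an unbiased estimate $\hat h$. Propositions 1 and 2 below show that

$$\mathbb E\,|\langle\hat h-h,e_z\rangle|\le\sqrt{W/K}\;\langle h,e_z\rangle \tag{5}$$

for every atom $e_z$ of the third part, whatever the incoming messages are.

Call a function *current* if it is an unprocessed potential or a message that has not yet been used. Let $Z_j$ be the sum over $[q]^n$ of the product of the current functions after $j$ steps. Then $Z_0=Z$ and $Z_{2m-1}=\hat Z$, and $(Z_j)$ is a martingale.

At step $j$, let $\Phi$ be the product of the current functions that are not replaced. Each potential of the third part contributes to exactly one of them. Since softness is multiplicative, $\Phi$ is a non-negative combination of atoms of the third part. By (5) and the triangle inequality,

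$$\mathbb E\big[\,|Z_j-Z_{j-1}|\ \big|\ \text{past}\big]\le\sqrt{W/K}\,\langle h,\Phi\rangle=\sqrt{W/K}\;Z_{j-1}.$$

Summing gives $\mathbb E|\hat Z-Z|\le2m\sqrt{W/K}\,Z\le\epsilon Z/4$, and Markov's inequality gives the error bound. Messages have at most $rK$ terms, and $\mathbb E\,q^{|S|}\le W$ by Proposition 2. This gives the running time. □

Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. Clamping a variable multiplies its owner by an indicator, which leaves $W$ unchanged. So we also obtain marginals to relative error, given any evidence of positive probability. We summarise these guarantees by saying that *inference costs $W$*.

**Corollary 1.** Given a junction tree for the potentials, inference costs at most $\max_C\prod_{v\in C}D(\rho_v^2)$, where $C$ ranges over the clusters. We may replace $\rho_v^2$ by $\rho_v$ if every variable occurs in at most two potentials. Up to a constant factor, we may also do so if the tree is a path and the potentials have bounded arity.

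*Proof.* Root the tree and attach each potential as a leaf to a cluster containing its variables. Duplicate clusters to make the tree binary, delete subtrees without potentials, and suppress nodes with one child. By the running intersection property, a variable that occurs in two parts at a node belongs to the cluster of that node. This gives the first bound.

A variable in at most two potentials never occurs in three parts. For a path, arrange that every internal node has a leaf child. Only the variables of that leaf can then occur in three parts. □

It remains to prove (5).

**Proposition 1.** The estimate at a leaf is unbiased and satisfies (5).

*Proof.* It is unbiased because $\pi_v>0$ wherever $M_v>0$. By the triangle inequality it is enough to treat one rank-1 term.

Fix $v$, write $\rho=\rho_{t,v}$, and let $b(o)$ be the inner product of $e_o^{\rho_{c,v}}$ with the vector of $e_z$ on $v$. One of these two vectors is an indicator, so $b(o)$ is $1$ for $o=z_v$ and $\rho$ otherwise. Put $T=\sum_oM(o)b(o)$. By convexity of $1/x$ and (1),

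$$\sum_o\frac{M(o)^2b(o)^2}{\pi(o)}\le\sum_oM(o)b(o)^2\big(q\tau M(o)+(1-\tau)\bar M\big)=D\sum_oM(o)b(o)^2\Big(M(o)+\rho\sum_{o'\ne o}M(o')\Big).$$

Since $\rho\,b(o)\le b(o')$, this is at most $DT^2$. Multiplying over $v$, the second moment of one sample is at most $W$ times its squared mean. Averaging $K$ samples gives (5). □

**Proposition 2.** At every internal node the modes can be chosen so that $\mathbb E\,q^{|S|}\le W$ and (5) holds.

*Proof.* Fix $z$. For each variable, with the index $v$ suppressed, put

$$b(o)=\langle e_o^{\rho_1\rho_2},e_z^{\rho_3}\rangle,\qquad T(x,y)=\sum_oM(x,y,o)b(o).$$

The target is $\mu=\langle f_1f_2,e_z\rangle=\sum_{x,y}w_1(x)w_2(y)\prod_vT_v$.

Let $V$ be the second moment of $\langle\xi,e_z\rangle$ given the modes. Substituting $\pi$ and expanding $H$ by (4),

$$V=\sum_{x,y,x',y'}w_1(x)w_2(y)w_1(x')w_2(y')\prod_vQ_v, \tag{6}$$

where

$$Q=\begin{cases}q\sum_oM^2b^2\,G'/G&\text{if stratified,}\\[2pt] \bar M\sum_oMb^2\,G'/G&\text{otherwise.}\end{cases}$$

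A prime means evaluation at $(x',y')$ in place of $(x,y)$, and the sums run over $o$ with $M(x,y,o)>0$.

We now choose the modes. Write $\rho=\rho_{t,v}$. The construction is symmetric in its two inputs, so for each variable we may assume $\rho_1\le\rho_2$. At least one of $\rho_1,\rho_2,\rho_3$ is zero, so the following cases are exhaustive.

*Case 1: $\rho_2=1$.* Here $M=\mathbf 1[o=x]$ and $T=b(x)\in\{\rho,1\}$. With probability $\tau=\tau(\rho)$, stratify with $A$ the identity and $B\equiv1$. Otherwise leave the variable free. By (1),

$$\mathbb EQ=b(x)^2\big(1-\tau+q\tau\mathbf 1[x=x']\big)=D(\rho)\,b(x)^2e_x^\rho(x')\le D(\rho)\,TT'. \tag{7}$$

*Case 2: $\rho_1=0<\rho_2<1=\rho_3$.* Here $\rho=\rho_2$, $b\equiv1$ and $T=\bar M=e_y^\rho(x)$. We usually omit this interaction from the proposal, and exaggerate it when we keep it. Let

$$\tau=\tau(\rho),\qquad D=D(\rho),\qquad\kappa=\sqrt{1-\tau}=\sqrt{\rho D},\qquad\gamma=1+1/\kappa.$$

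With probability $\tau$, link the variable with $A$ the identity and $B$ chosen so that $G=\gamma$ for $x=y$ and $G=1/\gamma$ for $x\ne y$. Otherwise leave it free. In both modes $Q=(T^2/G)\,G'$. We have

$$1-\tau+\tau/\gamma=\kappa,\qquad 1-\tau+\tau\gamma=1+\tau/\kappa\le D/\kappa.$$

Checking $x=y$ and $x\neq y$ separately, and using $\kappa^2=\rho D$, gives

$$\mathbb E[T^2/G]\le\kappa T,\qquad\mathbb E[G]\le(D/\kappa)\,T. \tag{8}$$

*Case 3: all other variables with $\rho_1=0$.* Here $\rho=\rho_2\rho_3$. Either the variable occurs in all three parts or $\rho=0$, so $D_{t,v}=D(\rho^2)$. We have $\bar M=e_y^{\rho_2}(x)$, $M=\bar M\,\mathbf 1[o=x]$ and $T=\bar M\,b(x)\in[\rho,1]$.

Leave the variable free with probability $1-\tau(\rho^2)=\rho^2D(\rho^2)$. This can only happen if $\rho>0$, and then $Q=T^2\le TT'/\rho$.

Otherwise take $A$ to be the identity and $B(y,s)=e_y^{\rho_2}(s)$. Stratify with conditional probability $\tau(\rho_3)$, and link if not. Linking gives $Q=\bar M\bar M'b(x)^2$, and stratifying multiplies this by $q\mathbf 1[x=x']$. As in (7), the conditional mean of $Q$ is at most $D(\rho_3)TT'\le D(\rho)TT'$. Hence, by (1),

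$$\mathbb EQ\le D(\rho^2)\left(\rho+\frac{1-\rho^2}{1+(q-1)\rho}\right)TT'\le D(\rho^2)\,TT'.$$

*Case 4: $0<\rho_1\le\rho_2<1$.* Here $\rho_3=0$, $\rho=\rho_1\rho_2$ and $D_{t,v}=D(\rho^2)$. Also $b(o)=e_o^\rho(z)$ and $T=e_x^{\rho_1}(z)e_y^{\rho_2}(z)\ge\rho$. Set

$$\gamma_1=\frac{\rho_1(1-\rho_2^2)}{1-\rho^2},\qquad\gamma_2=\frac{\rho_2(1-\rho_1^2)}{1-\rho^2}.$$

With probability $\tau(\rho^2)$, stratify with $A(x,o)=e_x^{\gamma_1}(o)$ and $B(y,o)=e_y^{\gamma_2}(o)$. Otherwise leave the variable free. In the rest of this case $G$ denotes the stratified proposal, so $0<G\le1$. We claim that

$$M(x,y,o)\le G(x,y,o),\qquad\rho^2+(1-\rho^2)\,G(x,y,z)\le T(x,y). \tag{9}$$

For $x=y$ we have $M=\mathbf 1[o=x]\le G$. For $x\ne y$, (3) gives $\bar M\ge(\rho_1+\rho_2)/(1+\rho)$. Substituting this in (2) gives $M\le\gamma_2$ at $o=x$ and $M\le\gamma_1$ at $o=y$. At any other $o$ it gives

$$M\le\frac{\rho(1-\rho_1)(1-\rho_2)}{1-\rho^2}\le\gamma_1\gamma_2.$$

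This proves the first inequality.

The second is an equality when $z=x=y$. When $z=x\ne y$, it reads $\rho_1^2\rho_2^2+\rho_2(1-\rho_1^2)\le\rho_2$, which holds since $\rho_2\le1$. The case $z=y\ne x$ is symmetric. When $z\notin\{x,y\}$, we use $(1-\rho_1^2)(1-\rho_2^2)\le(1-\rho)^2$ to bound the left side by $\rho^2+\rho(1-\rho)=\rho=T$.

Now (1), $\bar M\le1$ and $M\le G$ give

$$\mathbb EQ\le D(\rho^2)\sum_oM\,b(o)^2\big(\rho^2+(1-\rho^2)G(x',y',o)\big).$$

For every $o$ we have $b(o)\big(\rho^2+(1-\rho^2)G(x',y',o)\big)\le T'$. For $o=z$ this is (9), and for $o\ne z$ the left side is at most $\rho$. Thus $\mathbb EQ\le D(\rho^2)TT'$.

*Combining the cases.* None of these choices depends on $z$. A variable belongs to $S$ with probability $\tau(\rho)$ in Cases 1 and 2, and $\tau(\rho^2)$ in Cases 3 and 4. By independence and (1), $\mathbb E\,q^{|S|}\le W$.

Let $I$ be the set of variables in Case 2. Averaging (6) over the modes outside $I$ gives

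$$\mathbb E[V\mid\text{modes on }I]\le Y_1Y_2\prod_{v\notin I}D_{t,v},$$

where

$$Y_1=\sum_{x,y}w_1(x)w_2(y)\prod_{v\notin I}T_v\prod_{v\in I}\frac{T_v^2}{G_v},\qquad Y_2=\sum_{x,y}w_1(x)w_2(y)\prod_{v\notin I}T_v\prod_{v\in I}G_v.$$

By (8), $\mathbb EY_1\cdot\mathbb EY_2\le\mu^2\prod_{v\in I}D_{t,v}$. Although $Y_1$ and $Y_2$ are dependent, Cauchy–Schwarz gives $\mathbb E\sqrt{Y_1Y_2}\le\sqrt{\mathbb EY_1\,\mathbb EY_2}$. With Jensen's inequality this yields $\mathbb E\sqrt V\le\sqrt W\mu$.

Given the modes, the $K$ samples are independent and unbiased. So the left side of (5) is at most $\mathbb E\sqrt{V/K}\le\sqrt{W/K}\,\mu$. □

## 5. Applications and Optimality

### 5.1. Positive Tables and Ising Models

Positive tables always have soft decompositions.

**Corollary 2.** Fix $d$, $\Delta$ and $R\ge1$. Suppose that each potential is a table on at most $d$ variables with entries in $[1,R]$, and that each variable occurs in at most $\Delta$ potentials. Given a junction tree with clusters of at most $k$ variables, inference costs at most $(q-\delta)^k$, where $\delta>0$ depends only on $q,d,\Delta,R$.

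*Proof.* Let $\rho=1/(2qdR)$, and let $E$ be the matrix with columns $e_a^\rho$. By (2), $(1-\rho)E^{-1}$ differs from the identity by at most $q\rho$ in the $\ell_\infty$ operator norm. Its tensor powers up to the $d$-th therefore differ from the identity by at most $(1+q\rho)^d-1\le1/R$. They map tables with entries in $[1,R]$ to non-negative tables.

So every potential is a non-negative combination of at most $q^d$ tensor products of the vectors $e_a^\rho$. Hence $\rho_v\ge\rho^\Delta$, and Corollary 1 gives the base $D(\rho^{2\Delta})<q$. □

For $q=2$ we have $D(e^{-2\lambda})=1+\tanh\lambda$, which gives explicit bounds.

**Corollary 3.** Consider an Ising model with weights $\exp(\sum_{uv}J_{uv}s_us_v+\sum_uh_us_u)$ on $\{\pm1\}^n$, with arbitrary real couplings and fields.

(a) Given a junction tree, inference costs at most $\max_C\prod_{v\in C}(1+\tanh2\lambda_v)$, where $\lambda_v=\sum_u|J_{uv}|$.

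(b) Given an ordering $1,\dots,n$ of the spins, inference costs at most $4\max_i\prod_{u\le i<v}(1+\tanh|J_{uv}|)$.

*Proof.* (a) Root the tree, and call the highest cluster containing a spin its top cluster. Assign each edge to an endpoint whose top cluster is deepest. That cluster contains both endpoints. Let $u$ be owned by the rank-2 potential

$$\phi_u=\sum_{a=\pm1}e^{h_ua}\,\mathbf 1[s_u=a]\prod_{uv\text{ assigned to }u}e^{J_{uv}as_v}.$$

Its variables lie in the top cluster of $u$, and it is $e^{-2|J_{uv}|}$-soft on $v$. So $\rho_v\ge e^{-2\lambda_v}$, and Corollary 1 applies.

(b) For $u=1,\dots,n$, list the field potential of $u$, which owns $u$, and then the edges $uv$ with $v>u$. Write each edge as $\sum_a\mathbf 1[s_u=a]e^{J_{uv}as_v}$. Multiply the potentials in this order.

Consider the step that adds a potential listed under $i$. Earlier spins cost 1, and the spins of the new potential cost at most 4 together. Any other spin $v>i$ occurs in at most two parts. It costs $1+\tanh\sum|J_{uv}|$, with the sum over the edges into $v$ already processed. All these edges have $u\le i$. Finally, $1+\tanh(a+b)\le(1+\tanh a)(1+\tanh b)$ for $a,b\ge0$. □

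For example, an $L\times L$ grid with $|J_{uv}|\le\beta$ costs $O((1+\tanh\beta)^L)$, against $2^L$ for the transfer matrix. At the critical coupling of the square-lattice ferromagnet, $\tanh\beta=\sqrt2-1$. The cost there is $O(2^{L/2})$ for every choice of signs and fields.

### 5.2. A Matching Lower Bound

**Theorem 2.** Fix $q\ge2$, a rational $\rho\in(0,1)$, and $1<c<D(\rho)$. Under randomised SETH, no bounded-error algorithm approximates $Z$ within a factor 2 in time $c^k\cdot\mathrm{poly}(\text{input size})$ on either of the following classes.

(a) Models in which every variable occurs in at most two potentials and has $\rho_v\ge\rho$, given with a path junction tree whose clusters have at most $k$ variables.

(b) For $q=2$ and $\rho=e^{-2\beta}$, Ising models with fields on simple graphs with all couplings $\pm\beta$, given with an ordering in which at most $k$ edges cross each cut.

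*Proof.* Take a $d$-CNF formula with $N$ variables, all of which occur, and $m_0=O(N^d)$ clauses. Fix a large constant $p$, and divide the variables into $g=\lceil N/a\rceil$ groups of at most $a=\lceil p\log_2N\rceil$ variables. Put $\alpha=1/(3(d+1)m_0)$ and $D=D(\rho)$.

*The code.* Let $\ell$ be the least integer with $D^\ell\ge2^{a+3}/\alpha$. We need a set $\mathcal C\subseteq[q]^\ell$ of size $2^a$ such that, for the Hamming distance,

$$\sum_{x'\in\mathcal C\setminus\{x\}}\rho^{\operatorname{dist}(x,x')}\le\alpha\qquad\text{for all }x\in\mathcal C. \tag{10}$$

Draw $2^{a+1}$ independent uniform words. Two of them satisfy $\mathbb E\rho^{\operatorname{dist}}=D^{-\ell}$, so the sum for each word has mean at most $\alpha/4$. By Markov's inequality applied twice, with probability at least $1/2$ at least half of the words have sum at most $\alpha$. These words are distinct because $\alpha<1$, and we keep $2^a$ of them. The outcome can be checked, and the draw repeated, in polynomial time.

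Encode the assignments of each group by codewords, padding the last group with dummy bits. Then

$$g\ell\le(1+d/p+o(1))\,N/\log_2D. \tag{11}$$

*The transfer matrices.* A *state* $u$ consists of one word of $[q]^\ell$ for each group. A clause $C$ touches at most $d$ groups. Say that $u$ *passes* $C$ if its touched words are codewords whose decoding satisfies $C$. Put $\Lambda=2^a/\alpha$ and $\zeta=\alpha(q^\ell\Lambda)^{-d}$. Let $\chi_C$ be any function of the touched words with

$$\mathbf 1[u\text{ passes }C]\le\chi_C(u)\le\mathbf 1[u\text{ passes }C]+\zeta. \tag{12}$$

Define $P_C(u,u')=\rho^{\operatorname{dist}(u,u')}\chi_C(u')$ if $u$ and $u'$ agree on the untouched groups, and $P_C(u,u')=0$ otherwise. For a number of rounds $j$, let

$$P=\prod_CP_C,\qquad Z=\mathbf 1^{\top}P^{\,j}\,\mathbf 1.$$

If the formula is satisfiable, staying at the encoding of a solution shows that $Z\ge1$.

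Suppose that it is unsatisfiable. Let $\omega(u)=\Lambda^{i}$, where $i$ is the number of words of $u$ outside $\mathcal C$. We use the submultiplicative norm

$$\|X\|=\max_u\sum_{u'}|X(u,u')|\,\omega(u')/\omega(u).$$

Let $I_C$ be the diagonal indicator matrix of the states passing $C$. Then $\|I_C\|\le1$ and $\prod_CI_C=0$.

To bound a row of $P_C-I_C$, first consider moves to states whose touched words are all codewords. By (10), a touched group that starts at a codeword contributes a factor of at most $1+\alpha$. One that starts elsewhere contributes at most $2^a/\Lambda=\alpha$. So the moves with $u'\ne u$ contribute at most $(1+\alpha)^d-1$. The error term in (12) adds at most $\zeta(q^\ell\Lambda)^d=\alpha$. Hence

$$\|P_C-I_C\|\le(1+\alpha)^{d+1}-1.$$

Expanding the product defining $P$ and dropping the zero term $\prod_CI_C$,

$$\|P\|\le(1+\alpha)^{(d+1)m_0}-1\le e^{1/3}-1<\tfrac12.$$

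Thus $Z\le2^{-j}\sum_u\omega(u)\le2^{-j}(q^\ell\Lambda)^g$, which is at most $1/8$ for some $j=O(N)$. A factor-2 approximation of $Z$ therefore decides the formula.

*Realisation in class (a).* Let $\chi_C$ be the exact indicator. Start with $g\ell$ variables, and let each step $P_C$ create new variables for its touched words. The potential of the step is

$$\sum_{x\text{ passing }C}\ \prod_i e_{x_i}^\rho(\mathrm{old}_i)\,\mathbf 1[\mathrm{new}_i=x_i],$$

where $x$ ranges over the touched words. It has at most $2^{ad}=\mathrm{poly}(N)$ terms.

Each new variable is owned by the step that creates it, and occurs $\rho$-softly in at most one later step. Each initial variable occurs only once. The cluster of a step consists of the current state and the new variables, so $k\le(g+d)\ell$.

*Realisation in class (b).* Use the same variables as spins. Join each old spin to its successor with coupling $\beta$. This produces the factor $\rho^{\operatorname{dist}}$ up to a known constant. It remains to build $\chi_C$.

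Passing $C$ is a predicate of $O(\log N)$ bits. Evaluating its disjunctive normal form term by term gives a straight-line program with $\Gamma=\mathrm{poly}(N)$ COPY, NOT and AND gates, in which $O(\log N)$ bits are live at any time. By copying, we may assume that each bit is read at most twice.

Introduce a spin for each gate output $y$. In $0/1$ notation, assign the three gates the penalties

$$(x-y)^2,\qquad(1-x-y)^2,\qquad x_1x_2-2x_1y-2x_2y+3y,$$

and add the penalty $1-y$ for the final output. Each is zero when its constraint holds and at least 1 otherwise.

Let $\chi_C$ be the sum of $\theta^{\text{total penalty}}$ over the gate spins, where $\theta\in(0,1)$. Given the inputs, an assignment of these spins is determined by the set of gates it violates. So (12) holds with error at most $(1+\theta)^{\Gamma+1}-1$. Take $\theta=e^{-4L\beta'}$, where $\beta'=\frac12\ln\cosh2\beta$. Since $1/\zeta=\mathrm{poly}(N)$, an integer $L=O(\log N)$ makes the error at most $\zeta$.

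In $\pm1$ notation, four times each penalty has bounded integer coefficients. We therefore need only fields, and couplings that are $O(L)$-fold integer multiples of $\beta'$. Since

$$\sum_{w=\pm1}e^{\beta w(s\pm s')}=2e^{\beta'}e^{\pm\beta'ss'},$$

each such coupling is realised by $O(L)$ parallel paths of length two with couplings $\pm\beta$. The graph is simple, and its partition function is a known multiple of $Z$.

Order the spins by creation, with the path midpoints of each gate placed just before its output. Each of the $g\ell$ chains of state spins crosses a cut at most once. Each live bit contributes $O(L)$ further edges. So $k\le g\ell+O(\log^2N)$.

*Running time.* In both classes the model has size $\mathrm{poly}(N)$. By (11), the assumed algorithm decides $d$-SAT in time

$$2^{(\log c/\log D)(1+d/p+o(1))N}.$$

Choose $\eta>0$ with $\log c/\log D<1-\eta$. For every $d$, a sufficiently large $p$ makes this $O(2^{(1-\eta)N})$, contradicting randomised SETH. □

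The same base is forced for the size of messages, with no complexity assumption.

**Proposition 3.** Fix $\rho\in(0,1)$. Suppose that a randomised scheme summarises any non-negative combination of the tensors $\bigotimes_{v=1}^k e_{x_v}^\rho$, so that each entry can be recovered within a factor 2 with probability at least $2/3$. Then it needs $\Omega(D(\rho)^k)$ bits in the worst case.

*Proof.* For large $k$, the construction for (10) with $\alpha=1/8$ gives a code $\mathcal C\subseteq[q]^k$ of size $\Omega(D(\rho)^k)$. For $\mathcal A\subseteq\mathcal C$, the mixture $\sum_{x\in\mathcal A}e_x$ is at least 1 on $\mathcal A$ and at most $1/8$ on $\mathcal C\setminus\mathcal A$. Its summary therefore answers membership queries for $\mathcal A$. This is the index problem, whose randomised one-way communication complexity is $\Omega(|\mathcal C|)$ (Kremer et al., 1999). □

## 6. Conclusion and Future Work

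We showed that, with a suitable sampling distribution, tensor belief propagation has a guarantee that can be computed from its input. Up to polynomial factors it is never slower than the junction tree algorithm, and it is exponentially faster when the variables are uniformly soft. The analysis also supplies worst-case objectives for the design choices left open by Wrigley et al. (2017). The initial decomposition should be as soft as possible, and the tree should minimise $\max_t\sum_v\log D_{t,v}$. We have not evaluated these objectives experimentally.

Three questions remain. First, for variables that branch three ways, the optimal base under randomised SETH lies between $D(\rho)$ and $D(\rho^2)$, and we have not closed this gap. Second, the hard Ising instances in Theorem 2 have logarithmic degree, so smaller bases are not excluded at a fixed degree. Third, for $q>2$ a single number $\rho$ does not describe an interaction completely, and particular interaction matrices may admit smaller bases.

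## References

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131, 2005.

Broka, F., Dechter, R., Ihler, A., and Kask, K. Abstraction sampling in graphical models. In *UAI*, 2018.

Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. In *UAI*, 2008.

Charikar, M. and Siminelakis, P. Hashing-based-estimators for kernel density in high dimensions. In *FOCS*, 2017.

Darwiche, A. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

Gallager, R. G. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11, 1965.

Ihler, A. and McAllester, D. Particle belief propagation. In *AISTATS*, 2009.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

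Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22, 1993.

Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

Koller, D., Lerner, U., and Angelov, D. A general algorithm for approximate inference and its application to hybrid Bayes nets. In *UAI*, 1999.

Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

Lauritzen, S. L. and Spiegelhalter, D. J. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50, 1988.

Leinster, T. The magnitude of metric spaces. *Documenta Mathematica*, 18, 2013.

Lokshtanov, D., Marx, D., and Saurabh, S. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14, 2018.

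Mannens, I. and Nederlof, J. A fine-grained classification of the complexity of evaluating the Tutte polynomial on integer points parameterized by treewidth and cutwidth. arXiv:2307.01046, 2023.

Mossel, E. and Sly, A. Exact thresholds for Ising–Gibbs samplers on general graphs. *Annals of Probability*, 41, 2013.

Wrigley, A., Lee, W. S., and Ye, N. Tensor belief propagation. In *ICML*, 2017.

Yates, F. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
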